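# Active Automata Learning with $O(kn^3+n^{3/2}m\log^4 n)$ Symbol Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Mealy machine with $n$ states and $k$ inputs that is learned from counterexamples of length at most $m$. The ADT, TTT and $L^{\#}$ algorithms need $O(n)$ equivalence queries, $O(kn^2+n\log m)$ resets and $O(kn^2m+nm\log m)$ input symbols. This paper presents a randomized learner that is always correct, poses at most $n$ equivalence queries, and needs $O(kn^2+n\log m)$ resets and $O(kn^3+n^{3/2}m\log^4 n)$ symbols in expectation. The coefficient of $m$ thus becomes subquadratic in $n$ and independent of $k$. A lower bound of $\Omega(kn^3+nm/\log m)$ symbols shows that the result is optimal among such learners for $k\ge6$ and $3n\le m\le kn^{3/2}/\log^4n$.

## 1 Introduction

Active automata learning builds a finite-state model of a black-box system by experimenting with it. In Angluin's framework [Ang87], the learner runs input words on the system and submits hypotheses to an equivalence oracle, which either accepts or returns a counterexample. Running a word costs one *reset query* and one *symbol query* per input.

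The learner has no control over the length of the counterexamples. Those found by random testing can be far longer than necessary.

### 1.1 Statement of the Problem

Frohme [Fro19, Theorem 4] bounds the cost of the ADT algorithm by $O(n)$ equivalence queries, $O(kn^2+n\log m)$ reset queries and $O(kn^2m+nm\log m)$ symbol queries. The term $kn^2m$ arises because each of up to $n$ counterexamples contributes a suffix of length up to $m$, which may then be executed after each of $kn$ transitions.

It is natural to shorten counterexamples first, but shortening itself requires long queries. Spending $n$ of them on each counterexample already costs $n^2m$ symbols. The question is whether this quadratic coefficient can be avoided.

### 1.2 Scope of This Paper

This paper lowers the symbol bound to an expected $O(kn^3+n^{3/2}m\log^4n)$ and retains the other two bounds, the reset bound in expectation. No assumption is made on the structure of the target, and neither $n$ nor $m$ is known to the learner.

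The learner tries to cut pieces out of a counterexample. If many cuts fail, it has usually found many pairs of target states that it cannot yet tell apart. It separates these pairs recursively, using shorter counterexamples, and this progress pays for the failures.

The argument breaks down where the hypothesis has lost track of the target, since the pairs may then be separated already. Occasional audits on a short prefix detect that situation. Balancing the audits against the recursion depth gives the factor $\sqrt n$.

### 1.3 Outline

Section 2 fixes notation and reviews earlier work. Section 3 gives a base algorithm for short counterexamples, and Section 4 the procedure for long ones. Section 5 proves the upper and lower bounds. Section 6 concludes.

## 2 Preliminaries and Related Work

### 2.1 Formal Definitions

The target is a complete, deterministic, minimal Mealy machine with $n$ states and an input alphabet $I$ of size $k$. For a non-empty word $w$, let $P(w)$ be the last output of the target on $w$, and $P_{\mathcal H}(w)$ that of a hypothesis $\mathcal H$. A *query* of $w$ determines $P(w)$ with one reset and $|w|$ symbols. The factor of $w$ from position $i$ to position $j$ is $w_{i:j}$. Logarithms are binary.

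**Definition 1 (Counterexample).** A word $w$ is a *counterexample* if $P(w)\ne P_{\mathcal H}(w)$ for the current hypothesis $\mathcal H$.

As in [Fro19], the oracle supplies a word together with its outputs. Cutting it at the first wrong output gives a counterexample in this sense. The oracle may choose its answers adaptively, subject to a length bound $m\ge2$, but does not know the learner's future coin tosses.

**Definition 2 (Separation).** A non-empty word $e$ *separates* the words $x$ and $y$ if $P(xe)\ne P(ye)$. Write $x\equiv_E y$ if no $e\in E$ separates them.

Both notions depend only on the target states reached by $x$ and $y$, and are also applied to target states.

### 2.2 Counterexample Handling

Rivest and Schapire [RS93] extract a separating suffix from a counterexample by binary search. The TTT algorithm [IHS14] treats such suffixes as temporary and later replaces them by short ones. Vaandrager, Garhewal, Rot and Wißmann prove the symbol bound $O(kn^2m+nm\log m)$ for $L^{\#}$, assuming $n=O(m)$ [VGRW22, Theorem 3.15]. They note that it matches the best earlier algorithms, including TTT and ADT. Wißmann [Wiß26] has since formalized the query bound of $L^{\#}$.

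The $L^\lambda$ algorithm of Howar and Steffen [HS22] stores no part of a counterexample. Instead, each step of its binary search may try several access sequences. A direct count for this scheme, with up to $n$ searches and up to $n$ sequences per step, gives $O(kn^3+n^2m\log m)$ symbols. I am not aware of an earlier bound for a polynomial-time learner with $O(n)$ equivalence queries in which the coefficient of $m$ is subquadratic. Lower bounds on the number of queries are studied in [BDGW97, KGV23].

Several ingredients below are borrowed. Section 3 combines ideas of [Ang87, RS93, IHS14] and is not claimed as new. Removing cycles of a model from a failing test is a known heuristic [KAP13]. The distribution of the random shortcuts is that of Kleinberg's long-range links [Kle00], and the potential function expresses Hopcroft's smaller-half argument [Hop71]. The contribution is the procedure of Section 4 and its analysis.

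## 3 Base Algorithm

The learner keeps a prefix-closed set $S$ of access sequences and a set $E=\{e_1,e_2,\dots\}$ of non-empty suffixes.

**Definition 3 (Reduced table).** The pair $(S,E)$ is *reduced* if the following conditions hold.

1. Distinct elements of $S$ are separated by $E$.
2. For all $s\in S$ and $a\in I$ there is $s'\in S$ with $sa\equiv_E s'$. The hypothesis $\mathcal H$ has the states $S$ and the initial state $\varepsilon$, and moves from $s$ on input $a$ to $s'$ with output $P(sa)$.
3. $P_{\mathcal H}(se)=P(se)$ for all $s\in S$ and $e\in E$.
4. $|e_i|\le i$, and $e_i$ separates two target states that $e_1,\dots,e_{i-1}$ do not separate.

Hence $|S|\le n$ and $|E|<n$. The words in $S$ have length at most $|S|$, and those in $E$ have length at most $|E|$. The initial table $(\{\varepsilon\},\emptyset)$ is reduced.

Let $[x]\in S$ be the state of $\mathcal H$ reached by $x$. Then $[s]=s$ for $s\in S$, and condition 3 gives

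$$P_{\mathcal H}(xe)=P([x]e)\qquad\text{for all }x\in I^*,\ e\in E. \tag{1}$$

If $[x]\neq[y]$, let $\operatorname{sep}(x,y)$ be an element of $E$ that separates $[x]$ and $[y]$. Two facts will be used repeatedly.

- **(F1)** If $[x]=[y]$ and $z$ separates $x$ and $y$, then $xz$ or $yz$ is a counterexample.
- **(F2)** If $[x]\ne[y]$ and $e=\operatorname{sep}(x,y)$ does not separate $x$ and $y$, then $xe$ or $ye$ is a counterexample, by (1).

**Algorithm 1: Refine$(w)$**, for a counterexample $w$.

1. Set $F\gets E$ and $c\gets w$.
2. Find $s\in S$, $a\in I$ and a suffix $v$ of $c$ that separates $sa$ from $[sa]$. Add $v$ to $F$.
3. While some $sa$ with $s\in S$, $a\in I$ is separated by $F$ from all of $S$, add it to $S$. Rebuild $\mathcal H$ using $\equiv_F$.
4. If some $se$ with $s\in S$, $e\in F$ is a counterexample, set $c\gets se$ and go to step 2.
5. If two elements of $S$ are $\equiv_E$-equivalent, find a word in $I\cup IE$ that separates some such pair. Add it to $E$ and $F$, and go to step 3.

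**Lemma 1 (Cost of refinement).** *Refine terminates with a reduced table and a strictly larger set $S$, and it removes nothing from $E$. As long as $|S|,|E|\le N$, any sequence of calls on words of length at most $\lambda$ poses $O(kN^2+N\log\lambda)$ queries in total, each of length $O(N+\lambda)$.*

*Proof.* *Step 2:* For $0\le i<|c|$ let $\beta_i=P([c_{1:i}]\,c_{i+1:|c|})$. Then $\beta_0=P(c)\neq P_{\mathcal H}(c)=\beta_{|c|-1}$. Binary search finds $i$ with $\beta_i\ne\beta_{i+1}$. The choice $s=[c_{1:i}]$, $a=c_{i+1}$, $v=c_{i+2:|c|}$ is as required. Now $F$ separates $sa$ from all of $S$, so step 3 enlarges $S$.

If $c=s'e$ comes from step 4, then $\beta_0=\dots=\beta_{|s'|}$, so $v$ is a suffix of $e$. All words in $F$ therefore have length at most $\max(N,\lambda)$.

*Step 5:* At this point $\mathcal H$ agrees with the target on $SF$, so its states are pairwise inequivalent. If $\equiv_E$ is not the identity on $S$, it is therefore not a bisimulation of $\mathcal H$. So there are $s\equiv_E s'$ and $a\in I$ such that $P(sa)\ne P(s'a)$, or some $e\in E$ separates $[sa]$ and $[s'a]$. In the first case $a$ separates $s$ and $s'$. In the second case $ae$ does, because $sa\equiv_E[sa]$ and $s'a\equiv_E[s'a]$. Condition 4 is preserved.

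*Termination and cost:* Step 2 enlarges $S$ and step 5 enlarges $E$, so the procedure ends. At the end $E$ separates all of $S$ and defines the same hypothesis as $F$, so the table is reduced. Over all calls there are $O(N)$ binary searches and $O(N)$ suffixes. Each suffix is queried once after each of the $O(kN)$ words in $S\cup SI$, and the transition outputs take $O(kN)$ further queries. ∎

## 4 Shortening Counterexamples

Let $N\ge2^{12}$ be a power of four. Until the proof of Theorem 1 it is assumed that $N\ge n$. Let $\mu\ge2$ be the length of the longest counterexample received from the oracle so far, and put

$$B=\log N+1,\qquad h=B+1,\qquad \tau=h^2\sqrt N,\qquad \ell=\max\Big(24N,\ \frac{\mu}{kN\log\mu}\Big).$$

Counterexamples of length at most $\ell$ are passed to Refine. The following definitions concern a counterexample $w$ of length $L>\ell$.

### 4.1 Segments and Shortcuts

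Let $d$ be the power of two with $L/(2\sqrt N)<d\le L/\sqrt N$. A word is *small* if its length is at most $L-d/16$.

After the first $N+d$ symbols of $w$, mark consecutive *segments*, numbered $B,B-1,\dots,1$ from left to right. Segment $b$ has length $\max(d,2^b)$. Since $\sum_b2^b<4N$, a prefix of $w$ that ends in a segment, followed by an element of $E$, has length at most

$$hd+6N\ \le\ \frac{hL}{\sqrt N}+6N\ \le\ \frac L2. \tag{2}$$

In particular, the segments fit into $w$, and all such words are small.

Fix $b$ and let $Q=2^b$. Cut segment $b$ into $Q$ blocks of equal length. The *checkpoint* $x_j$, for $1\le j\le Q$, is the prefix of $w$ that ends with the $j$-th block. Put $u=x_Q$.

**Definition 4 (Shortcuts and routes).** A *shortcut* $x_j\to y$ consists of a checkpoint $x_j$ and a word $y$ that is an earlier checkpoint or an element of $S$. It is *sound* if $x_j$ and $y$ reach the same target state.

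A *route* is a sequence of shortcuts $x_{j_1}\to y_1,\dots,x_{j_g}\to y_g$ in which $x_{j_{a+1}}$ is a prefix of $y_a$ for all $a<g$. Let $u^0=u$, and obtain $u^a$ from $u^{a-1}$ by replacing the prefix $x_{j_a}$ with $y_a$. The word $u^g$ is the *result* of the route.

Shortcuts are *alive* until they are killed. A route is *usable* if its shortcuts are alive and $|u^g|\le|u|-d/16$. A route of live shortcuts is thus usable if it removes at least $Q/16$ blocks, or if it ends with a shortcut into $S$.

Suppose that $v$ separates $u$ from the result of a route. Binary search, with $O(h)$ queries, finds $a$ with $P(u^{a-1}v)\ne P(u^av)$. These two words have the form $x_{j_a}z$ and $y_az$. The shortcut $x_{j_a}\to y_a$ is then *killed*, with the *witness* $(x_{j_a},y_a,z)$. A sound shortcut is never killed.

Two kinds of shortcuts are used.

- **Predicted shortcuts.** Each checkpoint $x_j$ has one. It leads to the latest earlier checkpoint $x_i$ with $[x_i]=[x_j]$, or to $[x_j]\in S$ if there is none.
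- **Random shortcuts.** Each $x_j\to x_i$ with $i<j$ is drawn independently with probability $\min(1,96/(j-i))$.

### 4.2 The Shortening Procedure

The procedure works in stages, and a stage with index $b$ uses segment $b$. The first stage tries to shorten $w$ itself. If a stage runs out of routes, the witnesses of its killed predicted shortcuts become *obligations* for the next stage. An obligation $(x,y,z)$ is *settled* when an element of $E$ has been seen to separate $x$ and $y$. The next segment lies further left, so it can be used to shorten the words $xz$ and $yz$.

The table is global, and all other variables are local to a call.

**Algorithm 2: Process$(w)$**, for a counterexample $w$.

If $|w|\le\ell$, call Refine$(w)$ and return. Otherwise start a stage with index $b=1$. A stage has *size* $Q=2^b$ and runs as follows.

1. Choose $t^*\in\{1,\dots,Q\}$ uniformly. For $t=1,\dots,Q$:
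   - If $t=t^*$, record the predicted shortcuts of the current hypothesis. This moment is the *snapshot*.
   - With probability $1/\tau$ perform an *audit*: choose a checkpoint $x$ uniformly and query $xe$ for all $e\in E$. If this finds counterexamples, call Process on one of them. Such a call is an *alarm*.
2. Draw the random shortcuts. These and the recorded shortcuts are the shortcuts of the stage, and all are alive.
3. Repeat the following *round*.
   - **(a)** Return if $b=1$ and $S$ has grown since this call began, or if $b>1$ and all obligations are settled.
   - **(b)** If there is no usable route, the stage *fails*. If $b<B$, replace all obligations by the witnesses of the killed predicted shortcuts, and start a stage with index $b+1$. If $b=B$, keep the obligations and start a new stage with index $B$.
   - **(c)** If $b=1$, let $c=w$. Otherwise take an unsettled obligation $(x,y,z)$.
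     - If $[x]=[y]$, obtain a counterexample $c$ from (F1).
     - If $[x]\ne[y]$ and $\operatorname{sep}(x,y)$ separates $x$ and $y$, mark the obligation settled and end the round.
     - Otherwise obtain $c$ from (F2).
   - **(d)** If $c$ is small, call Process$(c)$ and end the round.
   - **(e)** Write $c=uz'$, and let $u'$ be the result of a usable route. Put $v=z'$ if $[u]=[u']$, and $v=\operatorname{sep}(u,u')$ otherwise. If $v$ separates $u$ and $u'$, kill a shortcut of the route. Otherwise call Process on a small counterexample among $uv$ and $u'v$.

A route with the shortest result is found by dynamic programming over the checkpoints, without queries.

### 4.3 Termination & Correctness

The first lemma shows that a failure produces many obligations.

**Lemma 2 (Failed stages).** *When a stage of size $Q$ fails, more than $15Q/16$ of its predicted shortcuts have been killed.*

*Proof.* No shortcut into $S$ is alive, since it would be a usable route by itself. Build a route greedily. Take the live predicted shortcut $x_j\to x_i$ with the largest $j$, and continue among the indices at most $i$. Every index with a live predicted shortcut lies in one of the removed intervals $(i,j]$. The route removes fewer than $Q/16$ blocks, so there are fewer than $Q/16$ such indices. ∎

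A checkpoint is *repeated* if it reaches the same target state as an earlier checkpoint of its segment. A stage is *repetitive* if at least $Q/8$ of its checkpoints are repeated. It is *unlucky* if it is repetitive and its sound random shortcuts contain no usable route. A repetitive stage can fail only if it is unlucky.

**Lemma 3 (Random shortcuts).** *Given the history before a stage, the stage is unlucky with probability at most $1/8$.*

*Proof.* Suppose that the stage is repetitive. For each repeated $x_j$ fix $i(j)<j$ such that $x_j\to x_{i(j)}$ is sound, and let $\delta_j=j-i(j)$. Examine the repeated checkpoints from right to left. If $x_j\to x_{i(j)}$ was drawn, use it and continue among the indices at most $i(j)$. Otherwise continue among the indices below $j$.

Let $Z_1$ be the number of blocks removed, and $Z_2$ the number of examined indices with $\delta_j>96$. Each repeated index lies in a removed interval or was examined without success. The latter requires $\delta_j>96$, so at the end $Z_1+Z_2\ge Q/8$.

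Examining an index with $\delta=\delta_j>96$ multiplies $e^{-Z_1/Q}$ by a factor with conditional expectation

$$1-\frac{96}{\delta}\big(1-e^{-\delta/Q}\big)\le1-\frac{48}{Q}\le e^{-48/Q},$$

because $1-e^{-t}\ge t/2$ for $0\le t\le1$. Hence $\exp((48Z_2-Z_1)/Q)$ is a supermartingale that starts at $1$. If $Z_1<Q/16$ at the end, then $Z_2>Q/16$, and its value exceeds $e^{3-1/16}>8$. Markov's inequality completes the proof. ∎

**Lemma 4 (Correctness of Process).** *Algorithm 2 is well defined. Its queries have length at most $L$, and its recursive calls are on small counterexamples. With probability one it returns, after at least one direct or indirect call of Refine.*

*Proof.* If step (c) is reached with $b=1$, the hypothesis has not changed, so $c=w$ is a counterexample that begins with $u$.

Let $b>1$. By induction over the rounds, every witness $(x,y,z)$ satisfies $|yz|\le|xz|\le L$. A counterexample from (F2) or from an audit is small by (2). A counterexample $yz$ with $y\in S$ is small because $|x|-|y|\ge d$. Any other $c$ begins with a checkpoint of segment $b-1$, and hence with $u$. So step (e) can write $c=uz'$, and $z'$ is non-empty because $c$ is not small.

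Suppose that $P(uv)=P(u'v)$ in step (e). If $[u]=[u']$, then $uv=c$, and both machines have the same last output on $u'v$ as on $c$. So $u'v$ is a counterexample, and it is small because the route is usable. If $[u]\ne[u']$, then (F2) and (2) give a small counterexample.

Termination follows by induction on $L$. Each completed round settles an obligation, kills a shortcut or enlarges $S$, so every stage is finite. A stage with index $B$ has $2N\ge2n$ checkpoints and is repetitive. By Lemma 3 it fails with conditional probability at most $1/8$.

If the call returns with $b=1$, then $S$ has grown. If it returns with $b>1$, then by Lemma 2 it has settled some obligation $(x,y,z)$. Here $[x]=[y]$ held at a snapshot of this call and $[x]\ne[y]$ held later. In both cases Refine was called. ∎

## 5 Evaluation

### 5.1 Amortized Analysis

Progress is measured on the states of the target. Let $K_E(q)$ be the $\equiv_E$-class of the target state $q$, and put

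$$\Phi=\sum_q\log|K_E(q)|.$$

This potential lies between $0$ and $n\log n$, never increases, and changes only inside Refine.

A checkpoint $x$ is *misplaced* if $x\not\equiv_E[x]$. By (1), an audit of a misplaced checkpoint raises an alarm. A stage is *lost* if at least $Q/8$ of its checkpoints are misplaced at its snapshot.

**Lemma 5 (Progress from failure).** *Suppose that a call returns from a stage with index $b>1$, and that its stage with index $b-1$, of size $Q$, was neither repetitive nor lost. Then $\Phi$ drops by at least $Q/7$ during the call.*

*Proof.* Consider the snapshot of the stage with index $b-1$. Fewer than $Q/4$ checkpoints are repeated or misplaced, and each checkpoint occurs in at most two predicted shortcuts. By Lemma 2, more than $15Q/16-Q/2=7Q/16$ killed predicted shortcuts involve no such checkpoint. Regard each of them, $x\to y$, as an edge between the target states reached by $x$ and $y$.

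Checkpoints that are not repeated reach distinct target states. So do the elements of $S$, and each of these occurs in at most one predicted shortcut. Every target state therefore meets at most three edges.

For each edge, $x\equiv_E[x]=[y]\equiv_Ey$ holds at the snapshot. When the call returns, the obligation is settled, so $x\not\equiv_Ey$. The endpoints now lie in disjoint subsets of their former class, and the class of one of them has shrunk to at most half its size. This happens to at least $7Q/48\ge Q/7$ target states, and each lowers $\Phi$ by at least one. ∎

The same progress may be claimed by several nested calls. The next lemma accounts for this. Put

$$R=kN^2+N\log\mu,\qquad Y=kN^3+N^{3/2}h^4\mu.$$

For a call of Process on a counterexample from the oracle, let $\nu$ be the number of calls of Refine that it causes, and let $\Delta$ be the resulting drop of $\Phi$. Put $\Gamma=\nu+\Delta/h$.

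**Lemma 6 (Cost of shortening).** *Given the preceding history, such a call and its recursive calls pose, outside Refine, an expected number of $O(R/N)\,\mathbb E[\Gamma]$ reset queries and $O(Y/N)\,\mathbb E[\Gamma]$ symbol queries.*

*Proof.* A call is *long* if its word has length $L>\ell$. Only long calls pose queries outside Refine, so assume $\mu>\ell$. Put $r=k+(\log\mu)/N$. The inequality $\log t\le\log N+t/N$, applied to $t=\log\mu$, gives

$$\log(\mu/\ell)\le\log(kN\log\mu)=O(r\log N). \tag{3}$$

Give a long call of length $L$ the weight $f$, where either $f=1$ throughout or $f=L$ throughout. Stages and alarms inherit the weight of the call in which they occur. Define the following sums.

- $C_f$ is the total weight of the long calls.
- $G_f$ is the sum, over the long calls, of the weight times the drop of $\Phi$ during the call.
- $A_f$ is the total weight of the alarms.
- $W_f$ is the sum, over all stages, of the weight times the size.
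- $U_f$ and $X_f$ are the parts of $W_f$ that come from unlucky and from lost stages, respectively.

*Recursion depth:* Each recursive call multiplies the length by at most $1-1/(32\sqrt N)$. The long calls that are active at any one time therefore have total length at most $32\sqrt N\mu$. By (3), their number is $O(\sqrt Nhr)$. Every call contains a call of Refine, and $\Phi$ changes only there. Summing over the calls of Refine gives

$$C_L+G_L=O(\sqrt Nh\mu\,\Gamma),\qquad C_1+G_1=O(\tau r\,\Gamma). \tag{4}$$

The same bounds hold for the number of recursive calls, each weighted by its caller.

*Alarms:* Let $L_1>L_2>\dots$ be the lengths of the calls that, at some moment, are waiting for an alarm of their own to return. By (2), $L_{i+1}\le hL_i/\sqrt N+6N$. Also $6N<L_{i+1}/4$, since these calls are long. As $N\ge2^{12}$, it follows that

$$L_{i+1}\le\frac{4h}{3\sqrt N}L_i\le N^{-1/12}L_i .$$

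These lengths sum to at most $2\mu$, and by (3) there are $O(r)$ of them. Every alarm contains a call of Refine, so

$$A_L\le2\mu\nu,\qquad A_1=O(r\nu). \tag{5}$$

*Lost and unlucky stages:* In step 1 of a stage, let $J_t$ indicate that at least $Q/8$ checkpoints are misplaced when iteration $t$ begins. The choice of $t^*$ does not influence the audits or their recursive calls. Hence $\mathbb E[QJ_{t^*}]=\mathbb E[\sum_tJ_t]$, given the history before the stage. Iteration $t$ raises an alarm with conditional probability at least $J_t/(8\tau)$. Summing over the stages, and using Lemma 3 for the second inequality, gives

$$\mathbb E[X_f]\le8\tau\,\mathbb E[A_f],\qquad \mathbb E[U_f]\le\mathbb E[W_f]/8. \tag{6}$$

*Total size of the stages:* A call that returns with index $1$ has a single stage, of size $2$. Suppose that a call returns with index $b>1$. Apart from repetitions of index $B$, its stages have total size less than $4\cdot2^{b-1}$. Its stage with index $b-1$ failed. By Lemma 5, that stage was unlucky or lost, or else $2^{b-1}$ is at most seven times the drop of $\Phi$ during the call. Each repetition of index $B$ follows an unlucky stage with index $B$. Therefore

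$$W_f\le2C_f+28G_f+4U_f+4X_f.$$

The expectation of $W_f$ is finite, since the number of calls is bounded and the repetitions have geometric tails. By (6), the term $4\,\mathbb E[U_f]$ can be absorbed into the left-hand side. Then (4), (5) and (6) give

$$\mathbb E[W_L]=O(\tau\mu)\,\mathbb E[\Gamma],\qquad\mathbb E[W_1]=O(\tau r)\,\mathbb E[\Gamma]. \tag{7}$$

*Rounds:* A round poses $O(1)$ queries, or $O(h)$ if it kills a shortcut. A stage has at most $Q$ obligations and an expected number of $O(Qh)$ shortcuts. Rounds that make a recursive call are counted as in (4). By (7), all rounds together need an expected number of $O(h^2\tau r)\,\mathbb E[\Gamma]$ resets and $O(h^2\tau\mu)\,\mathbb E[\Gamma]$ symbols.

*Audits:* A stage performs $Q/\tau$ audits in expectation. Each poses at most $N$ queries, of length at most $hL/\sqrt N+6N$. The audits thus need, in expectation, at most $N\,\mathbb E[W_1]/\tau=O(Nr)\,\mathbb E[\Gamma]$ resets and

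$$\mathbb E[W_L]/h+6N^2\,\mathbb E[W_1]/\tau=O(\tau\mu+N^2r)\,\mathbb E[\Gamma]$$

symbols.

Finally, $h^2\tau=h^4\sqrt N=O(N)$ and $Nr=R/N$. Moreover, $N^2r=kN^2+N\log\mu\le kN^2+N\log N+\mu=O(Y/N)$. Both claims follow. ∎

### 5.2 Upper Bounds

It remains to sum these costs and to remove the assumption that a bound on $n$ is known.

**Theorem 1 (Upper bounds on equivalence, reset and symbol queries).** *There is a randomized algorithm that, given only the input alphabet, learns every Mealy machine exactly and runs in expected time polynomial in $n$, $k$ and $m$. Its hypotheses have at most $n$ states. It poses*

- *at most $n$ equivalence queries,*
- *an expected number of $O(kn^2+n\log m)$ reset queries, and*
- *an expected number of $O(kn^3+n^{3/2}m\log^4n)$ symbol queries.*

*Proof.* The learner alternates equivalence queries with calls of Process until the oracle accepts. For $n=1$ the first hypothesis is correct, so let $n\ge2$.

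The work is divided into *runs* with $N=2^{12},2^{14},2^{16},\dots$. A query of length $q$ that is posed by Process outside Refine is charged $1/R+q/Y$, using the current value of $\mu$. A run is aborted if $|S|$ or $|E|$ is about to exceed $N$, or if its total charge is about to exceed an absolute constant $c_0$.

After an abort, all active calls are abandoned, an unfinished call of Refine is undone, and the next run starts from the resulting reduced table. If the hypothesis has not changed since the last equivalence query, the last counterexample is reused.

The procedures remain well defined when $N<n$, because the length bounds of Section 4 only use $|S|,|E|\le N$. By Lemma 2, no stage fails without posing a query, so every run ends.

*Equivalence queries:* The submitted hypotheses have strictly increasing sizes, all at most $n$. The learner stops only when the oracle accepts, so its result is correct.

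*Cost of a run:* Let $R_m$ and $Y_m$ be the values of $R$ and $Y$ for $\mu=m$. Outside Refine, the limit on the charge allows at most $c_0R_m$ resets and $c_0Y_m$ symbols. By Lemma 1, Refine poses $O(R_m)$ queries, each of length $O(N+m/(kN\log m))$. These amount to

$$O(kN^3+N^2\log m+Nm)=O(Y_m)$$

symbols. A direct implementation of the run takes time $O(N^5)$ times a polynomial in $k$ and $m$.

*Number of runs:* Let $N\ge n$, so that only the charge can cause an abort. Imagine that the run is continued without this limit. The values of $\Gamma$ for its counterexamples sum to at most $n+(n\log n)/h\le2N$. By Lemma 6, the expected total charge is $O(1)$. For sufficiently large $c_0$, Markov's inequality bounds the probability of an abort by $2^{-20}$, whatever happened in earlier runs.

*Reset and symbol queries:* From one run to the next, the bounds on resets, symbols and time grow by a factor between $4$ and $2^{10}$. The runs with $N<n$ thus form a geometric sum, and the expected costs of the later runs decrease geometrically. Each total is within a constant factor of its bound for the first $N\ge n$. This $N$ is $O(n)$, which proves the theorem. ∎

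### 5.3 Lower Bound

The next theorem shows that the first term of the symbol bound is necessary, and that the coefficient of $m$ cannot fall much below $n$. Its first half follows the pattern of the query lower bounds in [BDGW97, KGV23], with padding that makes every informative query long.

**Theorem 2 (Lower bound on symbol queries).** *Let $n$ be sufficiently large, $k\ge6$ and $3n\le m\le2^n$. Consider a possibly randomized learner for targets with at most $n$ states and $k$ inputs. Suppose that it always poses at most $n$ equivalence queries, each with at most $n$ states, and that the last one is accepted. Then, for some target and some oracle with counterexamples of length at most $m$, it needs $\Omega(kn^3+nm/\log m)$ symbol queries in expectation.*

*Proof.* Each of the two constructions hides $T$ independent secrets, each uniform among $D$ values. A *guess* names an open secret and a value, and closes the secret if it is right. A secret may also be closed by *disclosure*. The learner is told all guesses, their outcomes and all disclosures, and these determine everything else that it sees.

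A guess that is preceded by fewer than $D/2$ guesses at the same secret is right with conditional probability at most $2/D$. If there are $G$ guesses in total, at most $2G/D$ secrets are closed by later guesses. So if all secrets are eventually closed, at most $z$ of them by disclosure, then

$$\mathbb E[G]\ge(T-z)D/4. \tag{8}$$

In both constructions the oracle accepts only when all secrets are closed. Once they are, it answers wrong hypotheses with a shortest counterexample, which has length below $2n$.

*The term $kn^3$:* Let $D=\lfloor(n-1)/3\rfloor$. The states are $p_1,\dots,p_D$, $q_1,\dots,q_{2D}$ and a sink, and $p_1$ is initial. There are two special inputs $a$ and $b$. Input $a$ moves $p_i$ to $p_{i+1}$ and $q_j$ to $q_{j-1}$, where these exist. Each input $x\notin\{a,b\}$ moves $p_i$ to $q_{\sigma(i,x)}$, for a secret $\sigma(i,x)\in\{D+1,\dots,2D\}$. All other transitions lead to the sink. The output is $1$ for input $b$ in $q_1$, and $0$ otherwise. Thus $T=(k-2)D$.

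An experiment between two resets is informative only if it begins with $a^{i-1}xa^{j-1}b$ for some $D<j\le2D$. It then amounts to at most one guess and costs more than $D$ symbols.

Given a hypothesis, the oracle goes through the open secrets. The behavior of the hypothesis on words that begin with $a^{i-1}x$ matches at most one value of $\sigma(i,x)$, and the oracle guesses that value. At the first secret with no matching value or a wrong guess, it discloses the secret and returns the lexicographically first shortest counterexample that begins with $a^{i-1}x$. This word has length at most $3n$ and depends on no other secret.

The oracle makes at most $T$ guesses and $n$ disclosures. By (8), the expected number of symbols is at least $D\big((T-n)D/4-T\big)=\Omega(kn^3)$.

*The term $nm/\log m$:* Let $g=\lfloor\log m\rfloor-2$, $D=2^g$ and $T=\lfloor n/(g+1)\rfloor$. The target consists of locks $0,\dots,T-1$ and starts in lock $0$. Lock $i$ is the string-matching automaton with $g+1$ states that records whether the bits read since entering it contain a secret $\sigma_i\in\{0,1\}^g$. An input $\#$ outputs $1$ exactly if they do, and moves to the start of the next lock, cyclically. Other inputs are self-loops, and all other outputs are $0$. Each symbol amounts to at most one guess, namely the last $g$ bits read in the current lock.

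Let $\beta$ be a de Bruijn word of length $D+g-1$, which contains every possible secret. Given a hypothesis, the oracle goes through the open locks $i$.

- If $P_{\mathcal H}(\#^iy\#)\ne1$ for all $y\in\{0,1\}^*$, it returns $\#^i\beta\#$, which has length at most $m$.
- Otherwise it takes a shortest $y$ with $P_{\mathcal H}(\#^iy\#)=1$, so that $|y|<n$, and guesses all factors of $y$ of length $g$. If all guesses are wrong, it returns $\#^iy\#$. If one is right, it moves on to the next open lock.

The oracle makes at most $n(n+T)\le2n^2$ guesses and no disclosures. By (8), the expected number of symbols is at least $TD/4-2n^2\ge nm/(64\log m)-2n^2$.

The larger of the two bounds is $\Omega(kn^3+nm/\log m)$, and some fixed choice of the secrets attains it. ∎

### 5.4 Summary

The table compares the bounds for $n=O(m)$. All listed algorithms pose $O(n)$ equivalence queries.

| Algorithm | Reset queries | Symbol queries |
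|---|---|---|
| ADT, TTT, $L^{\#}$ | $O(kn^2+n\log m)$ | $O(kn^2m+nm\log m)$ |
| Lazy refinement, as counted in Section 2.2 | $O(kn^2+n^2\log m)$ | $O(kn^3+n^2m\log m)$ |
| Theorem 1, in expectation | $O(kn^2+n\log m)$ | $O(kn^3+n^{3/2}m\log^4n)$ |

For a fixed alphabet and $m=n^2$, the symbol bound falls from $O(n^4)$ to $O(n^{7/2}\log^4n)$.

## 6 Summary and Future Work

Long counterexamples can be handled with an expected $O(n^{3/2}m\log^4n)$ symbols in total, on top of the $O(kn^3)$ symbols needed for short ones. This requires no asymptotic increase in resets or equivalence queries. In the setting of Theorem 2, the symbol complexity is therefore $\Theta(kn^3)$ whenever $m\le kn^{3/2}/\log^4n$.

For longer counterexamples the bounds do not match: the optimal coefficient of $m$ lies between $n/\log m$ and $n^{3/2}\log^4n$, up to constants. It is also open whether a deterministic learner can achieve a subquadratic coefficient. The constants above were chosen for ease of proof, and no claim is made about practical performance.
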